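\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Ps}{\Pi^{\star}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{An Iterated Logarithm Threshold for Fixed Priors\\ on Trees and Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian trees and histograms are priors on step functions. We determine how tightly their posteriors can concentrate around a step function if the prior may not change with the sample size $n$. The setting is Gaussian regression with one equispaced predictor and unit noise variance. We show that, for a nondecreasing sequence $R_n$, some such prior has posterior radius $R_n/\sqrt n$, uniformly over every class of step functions with bounded heights and cell lengths bounded away from zero, if and only if
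\[
R_n-\sqrt{2\log\log n}\to\infty .
\]
The lower bound places no condition on how the number of steps, the splits and the heights are distributed. The upper bound is attained by a single prior on finite dyadic trees. Around a bounded function with $K$ equal or balanced cells, where $K$ is unknown and may grow with $n$, its posterior has radius $n^{-1/2}\{\sqrt{2\log\log n}+O_P(\sqrt K)\}$. This replaces the radius $n^{-1/2}\sqrt{K\log(n/K)}$ obtained by van der Pas and Ro\v{c}kov\'a with independent Gaussian heights.
\end{abstract}

\section{Introduction}

Bayesian CART \cite{cgm98}, BART \cite{cgm10} and random histograms all model a regression function as piecewise constant with finitely many pieces. The most favorable test for them is a regression function of the same kind. Van der Pas and Ro\v{c}kov\'a \cite{vdpr} studied this case with one predictor. They placed a prior on the number of equal cells and gave the cells independent Gaussian heights. When the truth can be written with $K\lesssim\sqrt n$ such cells and has heights of order at most $\sqrt{\log n}$, they proved that the posterior concentrates at the rate $n^{-1/2}\sqrt{K\log(n/K)}$. For balanced partitions, whose cells have comparable lengths, they obtained a slightly higher power of the logarithm.

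If the partition were known, the rate would be $\sqrt{K/n}$. We ask how much of the gap a better prior can close. Our criterion is the radius of a ball around the truth that holds most of the posterior mass \cite{ggv}, in the worst case over truths of a given complexity. We consider \emph{fixed} priors, which are the same at every sample size, as is the prior on equispaced blocks in \cite{vdpr}. These are the priors available to an analyst who states beliefs once and then updates them as data arrive.

It turns out that the multiplicative logarithm can be removed, but that an additive term $\sqrt{2\log\log n/n}$ must remain. The only property of the prior responsible for this term is that it gives the step functions positive probability.

\subsection*{Related Work}

Over all functions with $K\ge3$ steps, the minimax squared error is of order $K\log(en/K)/n$ \cite{ghz}. For $K=2$ it is of order $\log\log n/n$, because one cell may be very short. Our iterated logarithm has a different origin, and it appears even when the true partition stays the same for all $n$. The effect of separating the change points is studied for a single segment in \cite{brunel}.

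The priors of Gao, van der Vaart and Zhou \cite{gvz} have a squared radius of order $1/n$ times the dimension plus the logarithm of the number of partitions. This gives $K/n$ for equal cells and $K\log(en/K)/n$ for balanced ones. These priors depend on $n$, and our lower bound shows that the first rate cannot be had otherwise by a prior on step functions. Lian \cite{lian} obtained the parametric rate at a single truth with a bounded number of change points, which is a pointwise statement. Gao and Zhou \cite{gz} constructed a fixed prior with exact rates over Sobolev balls, where an additive iterated logarithm would be invisible. Results for trees with smooth truths, up to logarithmic factors, include \cite{rvdp,cr}.

The closest work in spirit concerns model selection. Yang \cite{yang} showed that consistent selection forces an unbounded loss relative to the minimax rate. Hannan and Quinn \cite{hq} found the iterated logarithm as the borderline penalty for strong consistency. Van der Pas and Gr\"unwald \cite{vdpg} proved that the switch criterion loses at most a factor of order $\log\log n$ for two nested exponential families. We know of no earlier result that identifies the best posterior radius over all fixed priors on step functions.

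Several ideas are borrowed. The lower bound combines Doob's martingale argument \cite{doob} with a change of measure in the style of Farrell's bound for sequential tests \cite{farrell}. Our weights on scales are a discrete version of the mixing densities of Robbins and Siegmund \cite{rs}. Priors on nets, local entropy and the testing method appear in \cite{lecam,ggv}. Controlling ratios of masses of balls at all scales is the theme of Vol'berg and Konyagin \cite{vk}.

\subsection*{Our Contributions}

Theorem \ref{thm:lower} applies to every fixed prior on left-continuous functions that charges the step functions. It shows that near almost every step function drawn from the prior, the posterior overlooks an added bump of norm $n^{-1/2}(\sqrt{2\log\log n}+t)$ with asymptotic probability at least $1-\Phi(t)$. This holds along most sample sizes $n=2^j$.

Theorem \ref{thm:upper} constructs one fixed prior on finite dyadic trees that matches this bound up to an additive term of order $\sqrt{K/n}$, for bounded truths with $K$ balanced cells. The prior pays the iterated logarithm once, however many jumps there are, and it pays no logarithm for their unknown locations. Together the two results give the necessary and sufficient condition of Theorem \ref{thm:iff}.

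\subsection*{Notation}

We write $\|\cdot\|$ for the norm of $L_2(0,1]$ and $d(f,\mathcal A)$ for the distance from $f$ to a set in this norm. The empirical norm is $\|f\|_n^2=n^{-1}\sum_i f(x_i)^2$. We put $|f|_n=\sqrt n\|f\|_n$, the Euclidean norm of the vector of values of $f$ at the design points, and we identify $f$ with this vector inside inner products. The standard normal distribution function is $\Phi$. We set
\[
\K=\{1,2,4,8,\dots\},\qquad \ell_n=\sqrt{2\log\log n}\quad(n\ge3).
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Bayesian Histogram Regression}

The data $\Y^{(n)}=(Y_1,\dots,Y_n)'$ follow the model
\begin{equation}\label{eq:model}
Y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent standard normal errors. Their law and expectation are denoted by $P_{f_0}$ and $\E_{f_0}$. We use the design of \cite{vdpr} throughout.

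\begin{assumption}[Equispaced Grid]\label{ass:grid}
The design points are $x_i=i/n$.
\end{assumption}

A \emph{step function} is a function $f=\sum_{k=1}^m\beta_k\mathbb I_{\Omega_k}$ on $(0,1]$, with cells $\Omega_k=(u_{k-1},u_k]$ and $0=u_0<\dots<u_m=1$. We take the representation with the fewest cells unless we say otherwise. If every $u_k$ is a dyadic rational, $f$ is constant on the leaves of a finite binary tree with midpoint splits, and we call it a \emph{dyadic tree}.

\begin{definition}[Fixed Prior]
A fixed prior is the law of a left-continuous random function on $(0,1]$, where the law does not depend on $n$ or on the data.
\end{definition}

A finite sum of trees is a step function. Hence single trees and ensembles both give fixed priors on step functions, provided that their splitting rules and hyperparameters are chosen without reference to the sample.

\subsection{Balanced Step Functions}

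\begin{definition}[Complexity]
The complexity of a step function $f$ is
\[
\kappa(f)=\max\Big\{\frac1{\min_k|\Omega_k|},\ \sum_k\beta_k^2\Big\}.
\]
For $k\ge1$, we let $\G_k=\{f:\kappa(f)\le k\}$. We let $\Hc_k\supset\G_k$ be the set of step functions, with arbitrary heights, whose cells all have length at least $1/k$.
\end{definition}

If $|f|\le B$ and $f$ is constant on each cell of a partition into $K$ cells of length at least $a/K$, then
\begin{equation}\label{eq:compare}
\kappa(f)\le K\max\{1/a,B^2\}.
\end{equation}
This covers the equivalent blocks and the balanced intervals of \cite{vdpr}. The set $\G_k$ is compact in $L_2$, being a continuous image of finitely many compact parameter sets. For $k\in\K$, its dyadic trees are dense in it. Indeed, rounding all splits down to multiples of $2^{-j}\le 1/k$ preserves the bound on the cell lengths.

The number of balanced partitions of the design into $K$ cells is roughly $(n/K)^K$, and counting them produces a logarithm. We avoid the count by observing that a small jump need not be located accurately, while a large jump cannot move far without changing the function a great deal.

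\begin{lemma}\label{lem:dim}
Let $k$ be a positive integer. Every subset of $\Hc_k$ of diameter at most $\rho$ is a union of at most $2^{70k}$ sets of diameter at most $\rho/2$.
\end{lemma}

\begin{proof}
Assume $\rho>0$ and fix a member $g$ of the set. Cut $(0,1]$ into $N=2k$ equal windows $W_i$, open on the left, and let $W_i^*$ be the union of $W_i$ and its neighbors. For a member $f$, let $q_i$ be the least positive integer with $\int_{W_i^*}(f-g)^2\le q_i\rho^2/N$. Then $\sum_iq_i\le4N$, so at most $2^{4N}$ vectors $(q_i)$ occur. Classify the members by this vector and by the set of windows on which they are constant. There are at most $2^{5N}$ classes.

Fix a class and a window $W_i$, and rescale the axis so that $W_i$ becomes $(0,1]$. Any two members of the class are then within $e_i=2\rho\sqrt{q_i}$ of each other in $L_2(W_i^*)$. Put $L=2^{10}$. If the members are constant on $W_i$, their values there lie in an interval of length $e_i$, which we cut into $L$ equal parts.

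Otherwise, each member has a jump at some $\sigma\in(0,1)$. Its cells now have length at least $2$, so both neighbors of $W_i$ exist, and it equals a constant $a$ on $(-1,\sigma]$ and a constant $b$ on $(\sigma,2]$. Take a second member, with parameters $(a',b',\sigma')$. Comparison on the neighboring windows gives $|a-a'|\le e_i$ and $|b-b'|\le e_i$. Between $\sigma$ and $\sigma'$ the two functions differ by at least $|b-a|-e_i$, whence
\[
|b-a|\,|\sigma-\sigma'|^{1/2}\le2e_i .
\]
Let $\lambda$ be the diameter of the set of jump locations in $W_i$ over the class. Since $\sup_{\sigma'}|\sigma-\sigma'|\ge\lambda/2$, every member satisfies $(b-a)^2\lambda\le8e_i^2$. Cut each of the ranges of $a$, $b$ and $\sigma$ into $L$ equal parts.

In both cases we have at most $L^3$ boxes. Two members in the same box differ in $L_2(W_i)$ by at most $e_i/L+e_i\sqrt{8/L}\le4e_i/\sqrt L$. On the original axis, two members that share a box in every window have squared distance at most
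\[
\sum_{i=1}^N\frac{16e_i^2}{LN}\le\frac{256\rho^2}{L}=\frac{\rho^2}4 .
\]
The total number of sets is at most $2^{5N}L^{3N}=2^{70k}$.
\end{proof}

A fixed prior has to be built without the empirical norm, so we need to compare the two norms. For a step function $f$, let $f^{(n)}(x)=f(\lceil nx\rceil/n)$, so that $\|f^{(n)}\|=\|f\|_n$. Define the seminorm
\[
V(f)=\sup_{m}\ \sup_{0<t_0<\dots<t_m\le1}\Big(\sum_{i=1}^m\{f(t_i)-f(t_{i-1})\}^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:V}
Let $f$ and $g$ be step functions.
\begin{enumerate}[label=(\alph*)]
\item We have $\big|\,|f|_n-\sqrt n\|f\|\,\big|\le V(f)$.
\item If $f\in\G_k$, then $V(f)\le2\sqrt k$ and $V(f)\le V(g)+2\sqrt k\,\|f-g\|$.
\item If $f\in\G_k$, then $f^{(n)}\in\Hc_{2k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), bound $|f-f^{(n)}|$ by its maximum on each interval $((i-1)/n,i/n]$ to get $n\|f-f^{(n)}\|^2\le V(f)^2$.

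For (b), choose in each cell $\Omega$ of $f$ a point $t$ with $(f-g)^2(t)\le k\int_\Omega(f-g)^2$. The supremum defining $V(f)$ may be restricted to these points. The increments of a finite sequence have Euclidean norm at most twice that of the sequence. Applying this to the values of $f$ gives the first bound. Applying it to the values of $f-g$, and using the triangle inequality, gives the second.

For (c), if $k\le n$, each cell of $f$ contains at least $\lfloor n/k\rfloor\ge n/(2k)$ design points. If $k>n$, the cells of $f^{(n)}$ have length at least $1/n>1/k$.
\end{proof}

\subsection{Prior $\Ps$ on Dyadic Trees}

Our prior starts from the zero function and revises it finitely many times. Each revision has a complexity $k\in\K$ and a scale $2^{-j}$, $j\in\Z$. We describe the candidate trees first and their weights second.

\begin{definition}[Candidate Trees]\label{def:nets}
Let $\mathcal U_{1,j}=\G_1$ and, for $k\in\K$ with $k\ge2$, let
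\[
\mathcal U_{k,j}=\{f\in\G_k:\ d(f,\G_{k/2})>2^{-j}\}.
\]
We fix a maximal set $\Nc_{k,j}$ of dyadic trees in $\mathcal U_{k,j}$ whose pairwise distances exceed $2^{-j}$.
\end{definition}

Thus a tree is offered at a given scale only if it can be distinguished, at that scale, from all trees of half the complexity. The set $\Nc_{k,j}$ is finite and possibly empty. Since $\mathcal U_{k,j}$ is relatively open in $\G_k$, its dyadic trees are dense in it. Hence every point of $\mathcal U_{k,j}$ lies within $2^{-j}$ of $\Nc_{k,j}$.

By iterating Lemma \ref{lem:dim}, we see that a ball of radius $2^{i+1-j}$ contains at most $2^{70k(i+2)}$ points of $\Nc_{k,j}$. Grouping the points $h$ according to $2^i\le2+2^j\|f-h\|<2^{i+1}$ gives, for every step function $f$,
\begin{equation}\label{eq:sum}
\sum_{h\in\Nc_{k,j}}(2+2^j\|f-h\|)^{-220k}\le\sum_{i\ge1}2^{70k(i+2)-220ki}\le\sum_{i\ge1}2^{-10ki}\le8^{-k}.
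\end{equation}
The scales receive the weights $p_j=(|j|+3)^{-1}\log^{-2}(|j|+3)$, which satisfy
\begin{equation}\label{eq:p}
\sum_{j\in\Z}p_j<3,\qquad p_i\le(1+|i-j|)^3p_j .
\end{equation}

\begin{definition}[Revision Prior]\label{def:prior}
Put $A=500$. On the countable set $\{0\}\cup\bigcup_{k,j}\Nc_{k,j}$, define the matrix
\[
Q(f,h)=\sum_{(k,j):\,h\in\Nc_{k,j}}p_j\,(2+2^j\|f-h\|)^{-Ak}.
\]
The revision prior is the probability mass function $\Ps(h)\propto\sum_{m\ge0}Q^m(0,h)$.
\end{definition}

By \eqref{eq:sum} and \eqref{eq:p}, each row of $Q$ sums to at most $3/7$. So $\Ps$ is a well-defined fixed prior on dyadic trees, and for some $c_0>0$,
\begin{equation}\label{eq:balance}
\Ps(h)=c_0\,\mathbb I(h=0)+\sum_f\Ps(f)\,Q(f,h).
\end{equation}
This identity forces every tree to pass a share of its mass to the candidates near it, at every scale. One revision may alter all the splits and heights together, while using only one factor $p_j$.

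\section{Main Results}

A fixed prior has only a finite amount of mass to divide among the infinitely many possible sizes of a new jump. A typical scale near $n^{-1/2}$ can therefore receive a share of at most about $1/\log n$. The likelihood ratio $e^{a^2/2}$ produced by a bump of norm $a/\sqrt n$ overcomes this at $a=\ell_n$. We now show that this heuristic gives the correct threshold in both directions.

\subsection{A Lower Bound for Fixed Priors}

By a Haar function we mean $\psi=|I|^{-1/2}(\mathbb I_{I'}-\mathbb I_{I''})$, where $I'$ and $I''$ are the halves of a dyadic interval $I\subset(0,1]$, all open on the left.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\Pi$ be a fixed prior that gives positive probability to the step functions. Under Assumption \ref{ass:grid}, $\Pi$-almost every step function $g$ has the following property. Let $\psi$ be a Haar function on an interval whose closure contains no jump of $g$, let $t\in\R$, and put
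\[
f_{0,n}=g+n^{-1/2}(\ell_n+t)\,\psi .
\]
Then, for every $\delta>0$,
\[
\E_{f_{0,n}}\Pi\Big(f:\ \|f-f_{0,n}\|_n\ge\frac{\ell_n+t}{\sqrt n}\ \Big|\ \Y^{(n)}\Big)\ge1-\Phi(t)-\delta
\]
for $n=2^j$ and all $j$ outside a set of integers of asymptotic density zero.
\end{theorem}

The truths in this theorem are easy to estimate. They share one partition, and for large $n$ they lie in one class $\G_K$. If $\Pi$ charges the constant functions, we can take $g$ constant and $I=(0,1]$, so that $f_{0,n}$ has a single split at $1/2$. Note also that the bound approaches one as $t\to-\infty$.

\begin{proof}
We first show that the posterior learns the number of cells of $g$. We then show that this limits its power to detect $\psi$.

\paragraph{Consistency at $g$.}
The designs with $n=2^j$ are nested. Attach an independent standard normal error to each dyadic rational in $(0,1]$, so that the vectors $\Y^{(2^j)}$ generate an increasing sequence of $\sigma$-fields. Let $\mathcal F_m$ be the set of step functions with exactly $m$ cells. It is measurable, because a left-continuous function is a step function with at most $m$ cells exactly when its value changes at most $m-1$ times along each dyadic grid.

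Draw the regression function $F$ from $\Pi$. For dyadic $x$, average the responses at the multiples of $4^{-j}$ in $(x-2^{-j},x]$. By left-continuity and the Borel--Cantelli lemma, these averages converge to $F(x)$ almost surely. So the data determine $F$, and martingale convergence gives $\Pi(\mathcal F_m\mid\Y^{(2^j)})\to\mathbb I(F\in\mathcal F_m)$ almost surely. By Fubini's theorem, for every $m$ and $\Pi$-almost every $g\in\mathcal F_m$,
\begin{equation}\label{eq:doob}
\Pi(\mathcal F_m\mid\Y^{(2^j)})\to1\qquad P_g\text{-almost surely}.
\end{equation}
Fix such a $g$, and write $a_j=\ell_{2^j}+t$ and $P_j=P_{f_{0,2^j}}$.

\paragraph{Separation.}
For all large $n=2^j$,
\begin{equation}\label{eq:sep}
|f-f_{0,n}|_n\ge a_j\qquad\text{for every }f\in\mathcal F_m .
\end{equation}
To see this, surround the $m-1$ jumps of $g$ by disjoint open intervals that avoid the closure of $I$. If $f$ is constant on one of them, then $\|f-f_{0,n}\|_n$ is bounded below by a positive number that does not depend on $f$ or $n$. If not, all the jumps of $f$ lie in these intervals, and $f-g$ is constant on $I$. Since $\psi$ sums to zero over the design and $\|\psi\|_n=1$, the design points in $I$ alone then give \eqref{eq:sep}.

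\paragraph{Change of measure.}
We may assume $\Phi(t)+\delta<1$. Put
\[
A_j=\{\Pi(\mathcal F_m\mid\Y^{(2^j)})<1-\delta\},\qquad \mathcal B=\{j:P_j(A_j)>\Phi(t)+\delta\}.
\]
By \eqref{eq:doob}, there is a $j_0$ such that the stopping time $T=\inf\{j\ge j_0:A_j\text{ occurs}\}$ has $P_g(T<\infty)\le\delta/4$. Let $L_j=\lceil\log j\rceil$. For large $j$, the means of $\Y^{(2^{j-L_j})}$ under $P_g$ and $P_j$ are at Euclidean distance $a_j2^{-L_j/2}$, which tends to zero. The total variation distance between the two laws therefore tends to zero, and $P_j(T\le j-L_j)\le\delta/2$ for large $j$.

For large $j\in\mathcal B$, the event $W_j=\{j-L_j<T\le j\}$ thus satisfies
\[
P_j(W_j)\ge\Phi(t)+\delta/2=\Phi(t+\eta),
\]
where the equality defines $\eta>0$. This event depends only on $\Y^{(2^j)}$, whose means under $P_g$ and $P_j$ are at distance $a_j$. The Neyman--Pearson lemma gives
\[
P_g(W_j)\ge\Phi(t+\eta-a_j)\ge\Phi\big(\eta-\sqrt{2\log j}\big).
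\]

\paragraph{Conclusion.}
At most $L_N$ of the events $W_j$ with $j\le N$ can occur together, so their $P_g$-probabilities sum to at most $L_N$. For large $N$, we have $\Phi(\eta-\sqrt{2\log N})\ge N^{-1}e^{\eta\sqrt{\log N}}$. Hence
\[
\mathrm{card}\{j\in\mathcal B:j\le N\}\le O(1)+NL_N\,e^{-\eta\sqrt{\log N}}=o(N).
\]
For large $j\notin\mathcal B$, the expected posterior mass of $\mathcal F_m$ under $P_j$ is at least $(1-\delta)(1-\Phi(t)-\delta)\ge1-\Phi(t)-2\delta$. Since $\delta$ was arbitrary, \eqref{eq:sep} completes the proof.
\end{proof}

\begin{remark}\label{rem:source}
The usual Occam factor keeps the prior on equispaced blocks in \cite{vdpr} far from this bound. That prior has standard normal heights, and its number of blocks has a finite mean and equals one with positive probability. Take $n$ even, $I=(0,1]$ and $f_0=an^{-1/2}\psi$, where $a^2=(1-\eta)\log n$ and $0<\eta<1$. The ball $\mathcal A=\{f:|f-f_0|_n<a\}$ contains no constant. With $2\le k\le n$ blocks, membership in $\mathcal A$ forces $\beta_1^2+\beta_2^2\le8ka^2/n$, so $\Pi(\mathcal A)=O(a^2/n)$. The constants contribute at least $n^{-1/2}e^{-a^2/2+O_P(a)}$ to the integrated likelihood ratio against $f_0$. Therefore $\Pi(\mathcal A\mid\Y^{(n)})\to0$ in probability. Removing the logarithm requires a different prior, whatever the constant in the penalty on the number of blocks.
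\end{remark}

\subsection{Posterior Concentration for the Revision Prior}

\begin{theorem}[Upper Bound]\label{thm:upper}
There is an absolute constant $M$ with the following property. Let $n\ge3$ and $K\ge1$. Let $f_0$ be any function such that $\|f_0-g\|_n\le\sqrt{K/n}$ for some $g\in\G_K$. Then, under Assumption \ref{ass:grid},
\[
\E_{f_0}\Ps\Big(f:\ \|f-f_0\|_n>\frac{\sqrt{2\log\log n}+M\sqrt K}{\sqrt n}\ \Big|\ \Y^{(n)}\Big)\le Me^{-K}.
\]
\end{theorem}

If $f_0$ is a step function, we may take $g=f_0$ and any $K\ge\kappa(f_0)$, so the excess over $\ell_n$ has sub-Gaussian tails. By \eqref{eq:compare}, a bounded truth with $K$ equal or balanced cells has a squared posterior radius of order $(K+\log\log n)/n$, with no restriction such as $K\lesssim\sqrt n$. For heights as large as $\sqrt{\log n}$, which \cite{vdpr} allows, the bound is of order $K\log n/n$.

We set up the proof as follows. After enlarging $M$, we may assume $K\in\K$, and the indices $k$ and $l$ will range over $\K$. Put
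\[
J=\big\lceil\tfrac12\log_2(n/K)\big\rceil,\qquad r=2^{-J}\in\big(\tfrac12\sqrt{K/n},\sqrt{K/n}\,\big],\qquad R=\ell_n+M\sqrt K,
\]
where $M\ge6$. No other constant will depend on $M$. For a step function $f$, write
\[
u(f)=|f-f_0|_n,\qquad z(f)=\frac{u(f)+R}2,\qquad v(f)=8+\frac{2\|f-g\|}r .
\]
We measure the prior mass near $g$ by
\[
Z=\sum_f\Ps(f)\,v(f)^{-AK}.
\]
For $k\ge K$, let $\Sc_k$ be the set of step functions $f$ with $d(f,\G_l)\le r/l$ for all $l\ge k$. These sets increase with $k$ and exhaust the step functions. We will establish three statements.

\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} There are an absolute constant $C_1$ and an event $E$ with $P_{f_0}(E^c)\le Ce^{-K}$ such that, for all $k\ge K$ and all $f\in\Sc_k$ with $u(f)>R$,
\[
P_f(E)\le\exp\big\{-\tfrac12\big(z(f)-C_1\sqrt k\big)_+^2\big\}.
\]
\item\label{C2} For all $k\ge K$, we have $\sum_{f\notin\Sc_k}\Ps(f)\,v(f)^{-AK-1}\le Ce^{-k}p_JZ$.
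\item\label{C3} Some $g^*\in\G_K$ satisfies $\|g^*-g\|\le2r$ and $\Ps(g^*)\ge K^{-3}p_JZ$.
\end{enumerate}

These are local forms of the testing, remaining mass and prior mass conditions of \cite{ggv}. The quantity $Z$ will cancel, so we never have to bound it below. The exact threshold comes from the presence of $p_J$ in both \ref{C2} and \ref{C3}. Only the trees in $\Sc_K$ can have the prior advantage $1/p_J$ over $g^*$, and for those trees the noise shifts the threshold by only $O(\sqrt K)$.

\begin{proof}
We begin with two properties of a function $f\in\Sc_k$. Let $f_{[l]}$ be a nearest point to $f$ in $\G_l$, so that $f_{[l]}=f$ for large $l$. We have $\|f_{[2l]}-f_{[l]}\|\le3r/(2l)$ for $l\ge k$, and $r\le\sqrt k$. Lemma \ref{lem:V}(b) gives
\[
V(f)\le2\sqrt k+\sum_{l\ge k}2\sqrt{2l}\,\frac{3r}{2l}\le2\sqrt k+\frac{15r}{\sqrt k}\le17\sqrt k .
\]
Apply Lemma \ref{lem:V}(a) to $f-f_{[k]}$ and to $f-g$. The latter yields $\sqrt n\|f-g\|\le u(f)+20\sqrt k$, and we obtain
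\begin{equation}\label{eq:sieve}
|f-f_{[k]}|_n\le20\sqrt k,\qquad v(f)\le C\,\frac{u(f)+\sqrt k}{\sqrt K}.
\end{equation}

\paragraph{(C1)}
For $k\ge K$ and integers $i\ge0$, consider the sets of unit vectors
\[
T_{k,i}=\Big\{\frac{h-f_0}{|h-f_0|_n}:\ h\in\G_k,\ 2^{i-1}R\le|h-f_0|_n<2^iR\Big\}\subset\R^n,
\]
ignoring those that are empty. The corresponding functions $h^{(n)}$ form a subset of $\Hc_{2k}$ by Lemma \ref{lem:V}(c), of diameter at most $2^{i+1}R/\sqrt n$. Normalization is Lipschitz on the shell, with constant at most $2/(2^{i-1}R)$. By Lemma \ref{lem:dim}, the Euclidean covering numbers therefore satisfy $N(s,T_{k,i})\le(C/s)^{140k}$ for $0<s\le2$.

We use two standard facts about a standard normal vector $\varepsilon$ and a set $T$ of unit vectors \cite[Chapters 5 and 13]{blm}. The mean of $\sup_{\nu\in T}\langle\varepsilon,\nu\rangle$ is at most $C\int_0^2\sqrt{\log N(s,T)}\,ds$. The supremum exceeds its mean by $w>0$ with probability at most $e^{-w^2/2}$. For $T_{k,i}$ the mean is thus at most $C_0\sqrt k$, with $C_0$ absolute. Define
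\[
E=\Big\{\langle\Y^{(n)}-f_0,\nu\rangle\le(C_0+2)\sqrt k+i\ \text{ for all }k\ge K,\ i\ge0,\ \nu\in T_{k,i}\Big\}.
\]
Then $P_{f_0}(E^c)\le\sum_{k\ge K}\sum_{i\ge0}e^{-2k-i^2/2}\le Ce^{-K}$.

Put $C_1=C_0+45$ and take $f\in\Sc_k$ with $u=u(f)>R$. We may assume $z(f)>C_1\sqrt k$, since otherwise there is nothing to prove. Then $u>40\sqrt k$, and \eqref{eq:sieve} gives $u/2<|f_{[k]}-f_0|_n<3u/2$. The direction $\nu$ of $f_{[k]}-f_0$ thus belongs to some $T_{k,i}$ with
\[
i\le2^i\le3u/R\le3+(u-R)/2 .
\]
Under $P_f$, the variable $\langle\Y^{(n)}-f_0,\nu\rangle$ is normal with variance one and mean at least $u-40\sqrt k$. This mean exceeds the threshold in $E$ by at least $z(f)-C_1\sqrt k$, which proves \ref{C1}.

\paragraph{(C2)}
For $k\ge K$, let
\[
\chi_k(f)=\min\{1,d(f,\G_k)/r\},\qquad I_k=\sum_f\Ps(f)\,v(f)^{-AK-1}\chi_k(f)\le1 .
\]
The function $\chi_k$ vanishes at zero and on $\Nc_{l,j}$ for $l\le k$. Writing $\theta=2+2^j\|f-h\|$, we get from \eqref{eq:balance} that
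\begin{equation}\label{eq:Ik}
I_k=\sum_f\Ps(f)\sum_{l\ge2k}\sum_{j\in\Z}p_j\sum_{h\in\Nc_{l,j}}\theta^{-Al}\,v(h)^{-AK-1}\chi_k(h).
\end{equation}
In each term $g\in\G_{l/2}$, so Definition \ref{def:nets} ensures $\|h-g\|>2^{-j}$. Hence $v(h)\ge2^{1-j}/r$, and
\[
v(f)\le v(h)+\frac{2\|f-h\|}r\le\theta\,v(h),\qquad \frac1{v(h)}\le\min\{1,2^{j-J}\}.
\]
Moreover,
\[
\chi_k(h)\le\chi_k(f)+\min\{1,\|f-h\|/r\}\le\chi_k(f)+\theta\min\{1,2^{J-j}\}.
\]
These three inequalities combine to give
\[
v(h)^{-AK-1}\chi_k(h)\le\theta^{AK+1}\Big\{v(f)^{-AK-1}\chi_k(f)+2^{-|j-J|}v(f)^{-AK}\Big\}.
\]
Insert this in \eqref{eq:Ik}. Since $l\ge2K$, we have $Al-AK-1\ge220l$, so \eqref{eq:sum} applies to the sum over $h$. Using \eqref{eq:p}, we find
\[
I_k\le\sum_{l\ge2k}8^{-l}\Big\{3I_k+Z\sum_jp_j2^{-|j-J|}\Big\}\le\tfrac12I_k+C8^{-k}p_JZ .
\]
Thus $I_k\le C8^{-k}p_JZ$. If $f\notin\Sc_k$, then $l\chi_l(f)\ge1$ for some $l\ge k$. The sum in \ref{C2} is therefore at most $\sum_{l\ge k}lI_l\le Ce^{-k}p_JZ$.

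\paragraph{(C3)}
Start from $g_0=g$. Given $g_m\in\G_{K2^{-m}}$, stop if $g_m\in\mathcal U_{K2^{-m},J+m}$. Otherwise choose $g_{m+1}\in\G_{K2^{-m-1}}$ within $r2^{-m}$ of $g_m$. The procedure stops at some $m\le\log_2K$, and we then choose $g^*\in\Nc_{K2^{-m},J+m}$ within $r2^{-m}$ of $g_m$. Summing the steps gives $\|g^*-g\|\le2r$. For every $f$, it follows that
\[
\big(2+2^{J+m}\|f-g^*\|\big)^{2^{-m}}\le\big(2^m\,v(f)/2\big)^{2^{-m}}\le v(f).
\]
Hence $Q(f,g^*)\ge p_{J+m}v(f)^{-AK}$, and \eqref{eq:balance} gives $\Ps(g^*)\ge p_{J+m}Z$. Since $1+m\le K$, statement \ref{C3} follows from \eqref{eq:p}.

\paragraph{Conclusion.}
Let $\Lambda(f)=dP_f/dP_{f_0}$. By Lemma \ref{lem:V}, $|g^*-f_0|_n\le7\sqrt K$. The normal tail bound then shows that $\Lambda(g^*)\ge e^{-35K}$ with $P_{f_0}$-probability at least $1-e^{-K}$. We bound the denominator in Bayes' formula below by $\Ps(g^*)\Lambda(g^*)$, and we use $\E_{f_0}[\Lambda(f)\mathbb I_E]=P_f(E)$ in the numerator. This gives
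\begin{equation}\label{eq:bayes}
\E_{f_0}\Ps\big(u(f)>R\mid\Y^{(n)}\big)\le Ce^{-K}+\frac{K^3e^{35K}}{p_JZ}\sum_{f:\,u(f)>R}\Ps(f)P_f(E).
\end{equation}
Split the sum over $\Sc_K$ and the sets $\Sc_k\setminus\Sc_{k/2}$ with $k\ge2K$. In each term, multiply and divide by $v(f)^{AK+1}$. For $f\in\Sc_k$ with $u(f)>R$, we have $z(f)>R$ and $u(f)\le2z(f)$. By \eqref{eq:sieve} and $\log v\le v$,
\begin{equation}\label{eq:v}
v(f)^{AK+1}\le\exp\big\{C\sqrt K\,\big(z(f)+\sqrt k\big)\big\}.
\end{equation}

First let $k\ge2K$. By \ref{C1}, \ref{C2} and \eqref{eq:v}, the contribution of $\Sc_k\setminus\Sc_{k/2}$ to \eqref{eq:bayes} is at most
\[
\sup_{z>R}\ \exp\Big\{CK-\frac k2+C\sqrt K(z+\sqrt k)-\frac12(z-C_1\sqrt k)_+^2\Big\}.
\]
Now $k/4+\frac12(z-C_1\sqrt k)_+^2\ge c(z+\sqrt k)^2$ and $z>M\sqrt K$. For large $M$, this contribution is therefore at most $e^{-K-k/4}$, and the sum over $k$ is at most $Ce^{-K}$.

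It remains to treat $\Sc_K$. Let $J_0=\lceil\frac12\log_2n\rceil$. Then $0\le J_0-J\le\log_2K$ and $\log(J_0+3)\le\ell_n^2/2+2$. Using \eqref{eq:p} and $\log w\le\sqrt w$, we obtain
\[
\frac1{p_J}\le\frac{K^3}{p_{J_0}}\le K^3\exp\Big\{\frac{\ell_n^2}2+2+2\sqrt{\ell_n^2/2+2}\Big\}\le K^3e^{(\ell_n+4)^2/2}.
\]
Also $\sum_f\Ps(f)v(f)^{-AK-1}\le Z$. Apply \ref{C1} and \eqref{eq:v} with $k=K$ and complete the square in $z$. For an absolute constant $C_2$ and all large $M$, the contribution of $\Sc_K$ is at most
\[
\sup_{z>R}\ \exp\Big\{\frac12(\ell_n+4)^2+C_2K-\frac12\big(z-C_2\sqrt K\big)^2\Big\}.
\]
Here $z-C_2\sqrt K\ge(\ell_n+4)+(M-C_2-4)\sqrt K$. The exponent is thus at most $C_2K-\frac12(M-C_2-4)^2K$, which is below $-K$ for large $M$. Altogether, \eqref{eq:bayes} is at most $Ce^{-K}$.
\end{proof}

\begin{remark}
The order $\sqrt{K/n}$ of the second term cannot be reduced. For integers $K\le n$, the class $\G_K$ contains all functions on $K$ equal cells with heights in $[-1,1]$. This is a bounded normal means problem, whose minimax error is of order $\sqrt{K/n}$.
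\end{remark}

\begin{remark}
Theorem \ref{thm:upper} does not require $f_0$ to be a step function. If $f_0$ lies in a H\"older ball of order $0<\alpha\le1$, its approximation $g$ on $k$ equal cells has $\kappa(g)\lesssim k$ and $n\|f_0-g\|_n^2\lesssim nk^{-2\alpha}$. Taking $k$ of order $n^{1/(2\alpha+1)}$ shows that the same prior adapts to $\alpha$ at the minimax rate $n^{-\alpha/(2\alpha+1)}$, with no logarithmic factor.
\end{remark}

\subsection{The Attainable Radii}

The two bounds meet within a window of constant width, which gives a characterization.

\begin{theorem}[Exact Threshold]\label{thm:iff}
Let $R_n$ be a nondecreasing sequence. Under Assumption \ref{ass:grid}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some fixed prior $\Pi$ that gives positive probability to the step functions satisfies, for every $K\ge1$,
\[
\sup_{f_0\in\G_K}\E_{f_0}\Pi\big(f:\ \|f-f_0\|_n>R_n/\sqrt n\mid\Y^{(n)}\big)\to0 .
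\]
\item $R_n-\sqrt{2\log\log n}\to\infty$.
\end{enumerate}
The single prior $\Ps$ satisfies (i) for every sequence that satisfies (ii).
\end{theorem}

\begin{proof}
If (ii) holds, apply Theorem \ref{thm:upper} with $K_n=\{(R_n-\ell_n)/M\}^2\to\infty$, noting that $\G_K\subset\G_{K_n}$ for large $n$.

If (ii) fails, there is a $t$ such that $R_n\le\ell_n+t-1$ for infinitely many $n$. For such an $n$, put $N=\lfloor\log_2n\rfloor$. Uniformly over $N/2\le j\le N$, the difference $\ell_n^2-\ell_{2^j}^2$ is bounded, so $\ell_n-\ell_{2^j}\to0$. By monotonicity, $R_{2^j}<\ell_{2^j}+t$ for all these $j$ once $n$ is large. This inequality therefore holds on a set of $j$ of positive upper density.

Now let $\Pi$ be any fixed prior that charges the step functions, and apply Theorem \ref{thm:lower} with $\delta=(1-\Phi(t))/2$. The functions $f_{0,n}$ are constant on the cells of one finite partition and are uniformly bounded, so they lie in one class $\G_K$. For this $K$, the supremum in (i) is at least $\delta$ infinitely often.
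\end{proof}

\section{Discussion}

For bounded step functions on equal or balanced cells, the squared posterior radius in \cite{vdpr} can be lowered to the order $(K+\log\log n)/n$ by a fixed prior on dyadic trees. No fixed prior on step functions removes the iterated logarithm over all such classes, or lowers its constant.

The lower bound concerns uniform concentration, since the difficult truths approach $g$ as $n$ grows. It does not apply to priors that vary with $n$, including those that split only at observed values, or to priors under which the step functions have probability zero. The revision prior serves to show what is attainable. We have not optimized its constants, and we do not provide an efficient sampler. It remains open whether a computationally convenient prior reaches the same threshold, and whether the upper bound extends to trees with several predictors.

\end{document}
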